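# Local Mesh Size and Limit Mesh of an Adaptive Finite Element Method for Control Constrained Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the local size of the meshes that a residual-type adaptive method generates for a control constrained Poisson problem on a polygon. We assume that the free boundary lies on finitely many rectifiable curves and that the marked indicators are comparable with the largest one, as in the maximum strategy. Then, at every point and on every level, the mesh size is equivalent to a length defined by one scalar tolerance and by the exact solution and obstacle near that point. In particular, refinement ceases on compact subsets of the open set where the state is locally affine and the co-state and the obstacle are locally constant. The maximal mesh size tends to zero if and only if this set is empty. The same holds for the greedy bulk criterion with a small parameter, under a shape condition that is met by bisection of right isosceles triangles. An example with a $C^1$ obstacle shows that the assumption on the free boundary cannot be dropped for the maximum strategy.

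**Mathematics Subject Classification (2020).** Primary 65N50; Secondary 65N30, 49M25.

**Keywords.** Distributed optimal control, control constraints, adaptive finite elements, pollution, local mesh size, limit mesh.

## 1. Introduction

We study the triangulations that an adaptive finite element method produces for the problem

$$\text{minimize } \tfrac12\|y-y^d\|_{0,\Omega}^2+\tfrac\alpha2\|u\|_{0,\Omega}^2\quad\text{subject to } -\Delta y=f+u,\ \ y\in H_0^1(\Omega),\ \ u\le\psi. \tag{1.1}$$

Here $\Omega\subset\mathbb R^2$ is a bounded, connected Lipschitz polygon, $y^d,f\in L^2(\Omega)$, $\psi\in H^1(\Omega)\cap L^\infty(\Omega)$ and $\alpha>0$. Let $S=(-\Delta)^{-1}$ be the Dirichlet solution operator. The optimal state, co-state and control form the unique solution of

$$y=S(f+u),\qquad p=S(y^d-y),\qquad u=\min(\psi,p/\alpha). \tag{1.2}$$

The constraint is active where $p\ge\alpha\psi$. The free boundary separates the active set from the rest of $\Omega$.

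Gaevskaya, Hoppe, Iliash and Kieweg [9] analyzed an adaptive method for (1.1) with elementwise constant controls. Their convergence proof uses that the largest element eventually becomes small. For error reduction they assume:

**(L)** The union of the discrete control spaces is dense in $L^2(\Omega)$.

Equivalently, the maximal mesh size tends to zero. This is a hypothesis on the output of the algorithm, and we ask for which data it is true.

Later work has mostly avoided the question. The plain convergence theory [15, 18] allows for elements that are never refined, without deciding whether there are any. Gong and Yan [10] start from a fine mesh. For linear problems, Bespalov, Haberl and Praetorius [1] prove that the mesh size tends to zero if the solution or the data are nowhere locally polynomial. Otherwise they enforce it by additional marking. Theirs is the closest result that we know. The optimality theory for the bulk criterion [4, 8, 19] and for maximum strategies [7, 13] compares the global error with the total number of elements. It does not determine the mesh size at a given point.

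The difficulty in a converse to [1] is pollution. Where the exact solution is trivial, the indicators still register errors made elsewhere. On a well-adapted planar mesh with $N$ elements, one expects both this pollution and the marking threshold to be of order $N^{-1}$. An estimate that loses even a logarithm therefore cannot decide whether refinement stops.

To describe the answer, we put

$$\Phi:=|D^2y|+|D^2p|,\qquad g:=|\Delta y|+|\Delta p|+|\nabla p|+|\nabla\psi|$$

in $\Omega$, and extend all functions by zero. We have $g\in L^2$ and, by [11], $\Phi\in L^{6/5}$. We exclude the trivial case $g\equiv0$. For $x\in\overline\Omega$ and $r,t>0$ let

$$\begin{aligned}Q(x,r)&:=r^{1/3}\|\Phi\|_{L^{6/5}(B_r(x))}+r\|g\|_{0,B_r(x)},\\ H(x,t)&:=\sup\{r\le\operatorname{diam}\Omega \mid Q(x,r)\le t\}.\end{aligned} \tag{1.3}$$

Further, let $Z$ be the largest open subset of $\Omega$ on which $D^2y$, $\nabla p$ and $\nabla\psi$ vanish. Our assumption on the free boundary is:

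**(F)** There are finitely many compact rectifiable curves in $\overline\Omega$ such that $p-\alpha\psi$ is a.e. nonnegative or a.e. nonpositive on each component of their complement in $\Omega$.

Strict complementarity is not required. We prove three results.

- Under (F), for the maximum strategy and its relatives, the mesh size at $x$ on level $\ell$ is equivalent to $H(x,t_\ell)$, where $t_\ell\to0$ is a scalar. In the limit it is equivalent to $\operatorname{dist}(x,\Omega\setminus Z)$. Hence (L) holds if and only if $Z=\emptyset$ (Theorem 5.2, Corollary 5.3).
- Under (F) and a shape condition, the greedy bulk criterion with a small parameter is such a strategy (Theorem 6.5). No mild grading of the meshes, as in [6], is imposed.
- Without (F), pollution can force the maximum strategy to refine everywhere, although $y=p=0$ and $\psi$ is constant outside a small disc (Theorem 7.1).

Section 2 describes the method. Sections 3 and 4 provide local estimates for the Laplacian and for the control problem. The three results are proved in Sections 5, 6 and 7.

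## 2. Finite element discretization and the adaptive loop

All triangulations are conforming and arise by newest vertex bisection from a triangulation $\mathcal T_0$ that satisfies the matching condition of [20]. We set $N_\ell:=\#\mathcal T_\ell$, $h_T:=|T|^{1/2}$, and $h_\ell(x):=h_T$ for $x\in T\in\mathcal T_\ell$, with any choice on common edges. A vertex $z$ has the hat function $\varphi_z$ and the star $\omega_z$, of diameter $h_z$. The union of the three stars of $T$ is $\omega_T$.

Up to similarity, only finitely many stars occur. Shape regularity gives

$$h_\ell(x')\lesssim h_\ell(x)+|x-x'|,\qquad B_{ch_T}(x)\cap\Omega\subset\omega_T\quad(x\in T). \tag{2.1}$$

Unless stated otherwise, constants depend only on $\Omega$, $\mathcal T_0$, $\alpha$ and the data. We omit $\Omega$ from norms.

Let $a(v,w):=(\nabla v,\nabla w)$, and let $V_\ell\subset H_0^1(\Omega)$ be the P1 space. We write $I_\ell$ for nodal interpolation, $R_\ell$ for the Ritz projection, $M_\ell$ for elementwise averaging, and $S_\ell:=R_\ell S$. The discrete optimality system of [9] is

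$$y_\ell=S_\ell(f+u_\ell),\qquad p_\ell=S_\ell(y^d-y_\ell),\qquad u_\ell=\min(M_\ell\psi,M_\ell p_\ell/\alpha). \tag{2.2}$$

Comparing the discrete cost with that of the control $\min(M_\ell\psi,0)$ shows that $\|u_\ell\|_0$, $|y_\ell|_1$ and $|p_\ell|_1$ are bounded.

For an interior edge $E$ of length $h_E$, let $J_E(v)$ be the sum of the derivatives of $v$ in the two normal directions pointing away from $E$. We collect the residuals and the obstacle oscillation of [9] in the indicators

$$\begin{aligned}\eta_T^2:={}&h_T^2\big(\|f+u_\ell\|_{0,T}^2+\|y^d-y_\ell\|_{0,T}^2+\|\nabla\psi\|_{0,T}^2\big)+\|p_\ell-M_\ell p_\ell\|_{0,T}^2\\&+\sum_{E\subset\partial T}h_E^2\big(J_E(y_\ell)^2+J_E(p_\ell)^2\big).\end{aligned}$$

We put $\eta_\ell(\mathcal S)^2:=\sum_{T\in\mathcal S}\eta_T^2$, $\eta_\ell:=\eta_\ell(\mathcal T_\ell)$ and $\eta_\ell^*:=\max_T\eta_T$. Reliability ([12], [9, Theorem 4.1]) and the triangle inequality give

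$$|y-y_\ell|_1+|p-p_\ell|_1+\|u-u_\ell\|_0\lesssim\eta_\ell,\qquad \|h_\ell g\|_0\lesssim\eta_\ell. \tag{2.3}$$

In particular, $\eta_\ell>0$.

Let $\mathcal M_\ell$ be the set of marked triangles and $\tau_\ell:=\min_{T\in\mathcal M_\ell}\eta_T$. We consider two kinds of marking.

**(M)** $\mathcal M_\ell$ contains a triangle with the largest indicator, and $\tau_\ell\ge\mu\eta_\ell^*$ with some $\mu>0$ independent of $\ell$.

**(B)** Triangles are marked in decreasing order of their indicators until $\eta_\ell(\mathcal M_\ell)^2\ge\Theta\eta_\ell^2$, where $0<\Theta<1$.

Each marked triangle is replaced by its four grandchildren, and conformity is restored with as few bisections as possible. No edge is halved twice in one step. By [2, 20],

$$n_\ell\le N_\ell\le C_Rn_\ell,\qquad n_\ell:=N_0+\sum_{j<\ell}\#\mathcal M_j. \tag{2.4}$$

Moreover, by [20, Section 5], for each $T'\in\mathcal T_{\ell+1}\setminus\mathcal T_\ell$ there is a $T\in\mathcal M_\ell$ with

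$$h_T+\operatorname{dist}(T,T')\lesssim h_{T'}. \tag{2.5}$$

Unlike [9], we use a single marking criterion, require no interior nodes, and add no marks along the free boundary.

## 3. Local estimates for the Laplacian

Discs $B_r=B_r(x)$ have centres in $\overline\Omega$ and radii bounded by a fixed multiple of $\operatorname{diam}\Omega$. We use the mean oscillation

$$\operatorname{mo}(v;x,r):=r^{-1}\min_{c\in\mathbb R}\|v-c\|_{0,B_r}\lesssim|v|_{1,B_r}.$$

If $v$ vanishes on a fixed fraction of the disc, then $c=0$ is optimal up to a constant factor. The same is true on annuli.

In the plane, $W^{2,1}$ embeds into $C\cap H^1$. Hence

$$\|v-I_\ell v\|_{L^\infty(T)}+|v-I_\ell v|_{1,T}\lesssim\|D^2v\|_{L^1(T)}\le h_T^{1/3}\|D^2v\|_{L^{6/5}(T)}. \tag{3.1}$$

On a Lipschitz polygon, $S$ maps $L^2$ boundedly into $W^{2,q}$ for $q<4/3$ [11, Chapter 4]. We apply this on the finitely many shapes of stars, together with a cut-off and Caccioppoli's inequality. If $v\in H^1(\omega_z)$ vanishes on the edges in $\partial\Omega$ that contain $z$, we obtain

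$$h_z^{1/3}\|D^2v\|_{L^{6/5}(\omega_z')}+|v|_{1,\omega_z'}\lesssim h_z^{-1}\|v\|_{0,\omega_z}+h_z\|\Delta v\|_{0,\omega_z}. \tag{3.2}$$

Here $\omega_z':=\{\varphi_z\ge1/3\}$. These sets cover $\Omega$.

The next lemma combines a local energy estimate in the spirit of [5] with Widman's hole filling [21].

**Lemma 3.1.** *There are $\beta\in(0,1/3]$, $r_0>0$ and $\kappa>1$ with the following property. Let $r\le r_0$, and let $e\in V_\ell$ satisfy*

$$|a(e,v)|\le A(\rho/r)^\beta|v|_1 \tag{3.3}$$

*for all $\rho\le r$ and all $v\in V_\ell$ supported in $B_\rho$. Then*

$$|e|_{1,B_\rho}\lesssim(\rho/r)^\beta\big(A+\operatorname{mo}(e;x,r)\big),\qquad 0<\rho\le r/\kappa. \tag{3.4}$$

*The same holds with $H_0^1(\Omega)$ in place of $V_\ell$.*

*Proof.* Let $h:=h_\ell(x)$. By (2.1) there is a $k\ge2$ such that, for $\rho\ge h$, every triangle meeting $B_\rho$ lies in $B_{k\rho}$. Put $K:=6k^2$ and suppose first that $h\le\rho\le r/K$.

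Take a cut-off $0\le\chi\le1$ with $\chi=1$ on $B_{k\rho}$, $\chi=0$ outside $B_{2k\rho}$ and $|\nabla\chi|\le1/\rho$. The triangles on which $\chi$ is not constant lie in $U:=B_{K\rho}\setminus B_\rho$.

Let $c$ be the mean of $e$ over $U$ if $B_{K\rho/3}\subset\Omega$, and let $c=0$ otherwise. In the second case an exterior cone fills a fixed fraction of $U$, provided $r_0$ is small. In both cases,

$$W:=\rho^{-1}\|e-c\|_{0,U}\lesssim\rho^{-1}\min_{c'}\|e-c'\|_{0,U}\lesssim|e|_{1,U}.$$

The function $v:=I_\ell(\chi^2(e-c))$ belongs to $V_\ell$. With $\chi_T:=\max_T\chi$, a comparison of nodal values gives

$$|v-\chi_T^2(e-c)|_{1,T}\lesssim\chi_T\rho^{-1}\|e-c\|_{0,T}.$$

The left-hand side vanishes if $\chi$ is constant on $T$. Testing (3.3) with $v$ and using Young's inequality, we find

$$|e|_{1,B_\rho}^2\le\sum_T\chi_T^2|e|_{1,T}^2\lesssim W^2+A^2(\rho/r)^{2\beta}.$$

For $\rho=r/K$ this is (3.4). For general $\rho$ it yields

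$$|e|_{1,B_\rho}^2\le\vartheta|e|_{1,B_{K\rho}}^2+CA^2(\rho/r)^{2\beta},$$

with $\vartheta<1$ independent of $\beta$. We choose $\beta$ with $\vartheta K^{2\beta}<1$ and iterate. This proves (3.4) for $h\le\rho\le r/K$.

Now put $s:=\min(h,r)$. If $\rho\le c_0s$ with a small $c_0$, each triangle meeting $B_\rho$ contains a disc of radius $\gtrsim s$ inside $B_s$. Since $\nabla e$ is piecewise constant,

$$|e|_{1,B_\rho}\lesssim(\rho/s)\operatorname{mo}(e;x,s).$$

If $h\le r/K$, this oscillation is $\lesssim|e|_{1,B_h}$, which has been estimated. The latter bound also covers $c_0h<\rho<h$. If $h>r/K$, the oscillation is $\lesssim\operatorname{mo}(e;x,r)$. So (3.4) holds with $\kappa=K/c_0$.

In $H_0^1(\Omega)$ one tests with $\chi^2(e-c)$, for any radius. $\square$

Duality turns this into decay away from a source. Let $w$ belong to either of the two spaces, with $|a(w,v)|\lesssim|v|_{1,B_r}$ for all $v$ in that space. Then

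$$|w|_1\lesssim1,\qquad |w|_{1,\Omega\setminus B_R}\lesssim(r/R)^\beta\quad(R\ge r). \tag{3.5}$$

It suffices to consider $\kappa r\le R\le r_0$. Let $F:=1_{\Omega\setminus B_R}\nabla w$ and solve $a(e,v)=(F,\nabla v)$ in the same space. Lemma 3.1 on $B_R$, with $A=0$, gives

$$\|F\|_0^2=a(e,w)\lesssim|e|_{1,B_r}\lesssim(r/R)^\beta\|F\|_0.$$

For $\xi\ge0$ we introduce the weighted mean

$$\|\xi\|_{x,r}:=\Big(\int_\Omega\frac{r^\beta\,\xi(x')^6}{(r+|x'-x|)^{2+\beta}}\,dx'\Big)^{1/6}\lesssim\|\xi\|_{L^\infty}.$$

**Lemma 3.2.** *Let $\phi$ be supported in $B_r(x)$, with $\int_{B_r}\phi=0$ and $\|\phi\|_{0,B_r}\le1/r$. Then $w:=S(\phi|_\Omega)$ satisfies*

$$\int_\Omega|D^2w|\,\xi\lesssim\|\xi\|_{x,r},\qquad \|w\|_{L^\infty}\lesssim1,\qquad \|w\|_0+\|\nabla w\|_{L^1}\lesssim r^\beta.$$

*Proof.* By Poincaré's inequality, (3.5) applies. Split $\Omega$ into its intersections $U_R$ with $B_r$ and with the annuli $B_R\setminus B_{R/2}$, where $R=2^ir$. Use (3.2), after subtracting constants on interior stars, on a uniform refinement of $\mathcal T_0$ whose mesh size is a small multiple of $R$. This gives

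$$R^{1/3}\|D^2w\|_{L^{6/5}(U_R)}\lesssim(r/R)^\beta.$$

By Hölder's inequality, $U_R$ contributes at most $C(r/R)^{5\beta/6}\|\xi\|_{x,r}$ to the first integral and $CR(r/R)^\beta$ to $\|\nabla w\|_{L^1}$. Summation and the embeddings $W^{2,1}\subset L^\infty$ and $W_0^{1,1}\subset L^2$ complete the proof. $\square$

## 4. Convergence and control of the pollution

We use the auxiliary functions

$$\hat y_\ell:=S(f+u_\ell),\qquad \hat p_\ell:=S(y^d-y_\ell),\qquad \tilde u_\ell:=\min(M_\ell\psi,M_\ell p/\alpha).$$

Let $\bar\eta_\ell$ be the function equal to $\eta_T$ on $T$, and put

$$\begin{gathered}\Pi_\ell:=\|y-y_\ell\|_0+\|p-p_\ell\|_0+\|u_\ell-\tilde u_\ell\|_0,\qquad \lambda_\ell:=\|\tilde u_\ell-M_\ell u\|_{L^1},\\ Q_T:=h_T^{1/3}\|\Phi\|_{L^{6/5}(T)}+h_T\|g\|_{0,T},\qquad Q_\ell^*:=\max_TQ_T,\qquad b_\ell:=\max_Th_T\|g\|_{0,T}.\end{gathered}$$

Poincaré's inequality and the bound $\|v-M_\ell v\|_{0,T}\lesssim\|\nabla v\|_{L^1(T)}$ give

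$$\|u-M_\ell u\|_{0,T}\le\|u-\tilde u_\ell\|_{0,T}\lesssim h_T\|g\|_{0,T}, \tag{4.1}$$

$$|(M_\ell u-u,v)|\lesssim b_\ell\|\nabla v\|_{L^1},\qquad |(\tilde u_\ell-u,v)|\lesssim\lambda_\ell\|v\|_{L^\infty}+b_\ell\|\nabla v\|_{L^1}. \tag{4.2}$$

Testing with edge bubbles and using (4.1), we get the local efficiency estimate

$$\begin{aligned}\eta_T\lesssim{}&|y-y_\ell|_{1,\omega_T}+|p-p_\ell|_{1,\omega_T}+h_T\|g\|_{0,\omega_T}\\&+h_T\big(\|u_\ell-\tilde u_\ell\|_{0,T}+\|y-y_\ell\|_{0,T}\big).\end{aligned} \tag{4.3}$$

The first estimate below follows Nochetto's use of $W^{2,1}$ bounds in maximum norm error control [16]. Mean oscillation takes the place of the maximum norm, and no logarithm appears. The comparison of $u_\ell$ with $\tilde u_\ell$ is a supercloseness argument as in Meyer and Rösch [14].

**Lemma 4.1.** *With constants depending only on $\Omega$, $\mathcal T_0$ and $\alpha$,*

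$$\operatorname{mo}(\hat y_\ell-y_\ell;x,r)+\operatorname{mo}(\hat p_\ell-p_\ell;x,r)\lesssim\|\bar\eta_\ell\|_{x,r}, \tag{4.4}$$

$$\|\hat y_\ell-y_\ell\|_0+\|\hat p_\ell-p_\ell\|_0\lesssim\eta_\ell^*,\qquad \Pi_\ell\lesssim\eta_\ell^*+b_\ell+\lambda_\ell, \tag{4.5}$$

$$\Pi_\ell\lesssim\|y-R_\ell y\|_0+\|p-R_\ell p\|_0+\|S_\ell(\tilde u_\ell-u)\|_0. \tag{4.6}$$

*Proof.* Let $\phi$ and $w$ be as in Lemma 3.2. Galerkin orthogonality, integration by parts and (3.1) give

$$|(\phi,\hat y_\ell-y_\ell)|=|a(\hat y_\ell-y_\ell,w-I_\ell w)|\lesssim\sum_T\eta_T\|D^2w\|_{L^1(T)}\lesssim\|\bar\eta_\ell\|_{x,r}.$$

The co-state is treated alike. This proves (4.4), and $r=2\operatorname{diam}\Omega$ gives the first part of (4.5).

Put $\delta:=u_\ell-\tilde u_\ell$. For $L=S$ or $L=S_\ell$, define $\xi_1$ and $\xi_2$ by

$$y_\ell-y=L\delta+\xi_1,\qquad p_\ell-p=-L(y_\ell-y)+\xi_2.$$

The map $\min(M_\ell\psi,\cdot)$ is nondecreasing and 1-Lipschitz, and $\delta$ is elementwise constant. Therefore

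$$\alpha\|\delta\|_0^2\le(p_\ell-p,\delta)=-\|L\delta\|_0^2-(\xi_1,L\delta)+(\xi_2,\delta).$$

It follows that $\Pi_\ell\lesssim\|\xi_1\|_0+\|\xi_2\|_0$.

For $L=S$ we have $\xi_1=y_\ell-\hat y_\ell+S(\tilde u_\ell-u)$ and $\xi_2=p_\ell-\hat p_\ell$. By (4.2) and duality, $\|S(\tilde u_\ell-u)\|_0\lesssim b_\ell+\lambda_\ell$. This proves (4.5).

For $L=S_\ell$ we have $\xi_1=R_\ell y-y+S_\ell(\tilde u_\ell-u)$ and $\xi_2=R_\ell p-p$, which gives (4.6). $\square$

Let $\mathcal T^+$ be the set of triangles that appear on some level and are never refined. Only finitely many descendants of $\mathcal T_0$ exceed a given size. Hence

$$\varepsilon_\ell:=\max\{h_T\mid T\in\mathcal T_\ell\setminus\mathcal T^+\}\searrow0.$$

The following lemma adapts arguments of [1, 15, 18].

**Lemma 4.2.** *Under (M) or (B), we have $\eta_\ell^*\to0$ and $(y_\ell,p_\ell)\to(y,p)$ in $H_0^1(\Omega)^2$. The interior of each $T\in\mathcal T^+$ lies in $Z$.*

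*Proof.* The operator $S:L^2\to H_0^1$ is compact and the projections $R_\ell$ converge strongly. So $\{y_\ell\}$ and $\{p_\ell\}$ are precompact in $H_0^1$. A marked triangle with the largest indicator has $h_T\le\varepsilon_\ell$, whence

$$\eta_\ell^*\lesssim h_T+|y_\ell|_{1,\omega_T}+|p_\ell|_{1,\omega_T}\to0.$$

Separating the triangles with $h_T\le s$ from the others, we find for every $s>0$ that

$$\|p_\ell-M_\ell p_\ell\|_0+\|\psi-M_\ell\psi\|_0\lesssim s+\eta_\ell^*/s.$$

Thus $u_\ell-\min(\psi,p_\ell/\alpha)\to0$ in $L^2$. By (4.5), every accumulation point solves (1.2), and convergence follows.

On $T\in\mathcal T^+$, the limit $y$ is affine, and $\eta_T\to0$ forces $\nabla p=\nabla\psi=0$. $\square$

**Lemma 4.3.** *Assume (F), and either (M) or (B). Then $\lambda_\ell\lesssim b_\ell$, and for $x\in T\in\mathcal T_\ell$,*

$$Q_T+|p-p_\ell|_{1,T}\lesssim\|\bar\eta_\ell\|_{x,h_T}+b_\ell+h_T^\beta\Pi_\ell, \tag{4.7}$$

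$$h_T\|g\|_{0,T}\lesssim\eta_T+\varepsilon_\ell(\eta_\ell^*+b_\ell). \tag{4.8}$$

*Moreover, there is an $\ell_0$ such that, for $\ell\ge\ell_0$ and all $x,r$,*

$$Q_\ell^*+\Pi_\ell+\operatorname{mo}(y-y_\ell;x,r)+\operatorname{mo}(p-p_\ell;x,r)\lesssim\eta_\ell^*. \tag{4.9}$$

*Proof.* We have $\tilde u_\ell=M_\ell u$ on each triangle where $p-\alpha\psi$ does not change sign. Any other triangle $T$ meets one of the curves in (F). By (2.1), this curve either lies in $\omega_T$ or has length $\gtrsim h_T$ there. The patches have bounded overlap, so the sum of $h_T$ over these triangles is bounded. By (4.1), each of them contributes $\lesssim h_Tb_\ell$ to $\lambda_\ell$. Hence $\lambda_\ell\lesssim b_\ell$.

Since $y-\hat y_\ell=S(u-u_\ell)$ and $p-\hat p_\ell=S(y_\ell-y)$, Lemma 3.2, (4.2) and (4.4) give

$$\operatorname{mo}(y-y_\ell;x,r)+\operatorname{mo}(p-p_\ell;x,r)\lesssim\|\bar\eta_\ell\|_{x,r}+b_\ell+r^\beta\Pi_\ell. \tag{4.10}$$

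Choose $r\approx h_T$ with $\omega_T\subset B_{r/2}(x)$, and let $z$ be a vertex of $T$. By equivalence of norms there is an affine function $l$, vanishing on the boundary edges at $z$, such that

$$h_z^{-1}\|y_\ell-l\|_{0,\omega_z}+|y_\ell-l|_{1,\omega_z}\lesssim\sum_{E\ni z}h_E|J_E(y_\ell)|\lesssim\|\bar\eta_\ell\|_{x,h_T}.$$

Apply (3.2) to $y-l-c$. Here $c$ is the mean of $y-y_\ell$ on $B_r$ if $z\in\Omega$, and $c=0$ if $z\in\partial\Omega$. Do the same for $p$. Together with (4.10), this proves (4.7).

On $T\in\mathcal T^+$ we have $g=0$. For the other triangles, $h_T\le\varepsilon_\ell$ and (4.1) give

$$h_T\|g\|_{0,T}\lesssim\eta_T+\varepsilon_\ell\big(b_\ell+\Pi_\ell+|p-p_\ell|_{1,T}\big).$$

So (4.8) follows from (4.5) and (4.7). Taking the maximum over $T$ gives $b_\ell\lesssim\eta_\ell^*$ once $\varepsilon_\ell$ is small. Now (4.5), (4.7) and (4.10) imply (4.9). $\square$

## 5. The local mesh size

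The definition (1.3) shows that

$$Q(x,\rho)\le(\rho/r)^{1/3}Q(x,r)\quad(\rho\le r),\qquad |H(x,t)-H(x',t)|\le|x-x'|. \tag{5.1}$$

By (4.9), the pollution is at most a constant multiple of the largest indicator. We show next that its effect on the indicators decays on small scales.

**Lemma 5.1.** *Under the assumptions of Lemma 4.3, there is a $\kappa'>1$ such that, for $\ell\ge\ell_0$, $r\le r_0$ and $\rho\le r/\kappa'$,*

$$\Big(\sum_{T\subset B_\rho(x)}\eta_T^2\Big)^{1/2}\lesssim(\rho/r)^\beta\big(Q(x,r)+\eta_\ell^*\big).$$

*Proof.* Let $D_s$ be the union of the triangles contained in $B_s(x)$. By (3.1), (4.1) and the embedding $\ell^{6/5}\subset\ell^2$,

$$|y-I_\ell y|_{1,D_s}+|p-I_\ell p|_{1,D_s}+\|u-\tilde u_\ell\|_{0,D_s}\lesssim Q(x,s). \tag{5.2}$$

For $e:=y_\ell-I_\ell y$ and $v\in V_\ell$ supported in $B_s$, it follows that

$$|a(e,v)|=|a(y-I_\ell y,v)+(u_\ell-u,v)|\lesssim\big(Q(x,s)+s\Pi_\ell\big)|v|_1.$$

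By (5.1) and (4.9), condition (3.3) holds with $A\lesssim Q(x,r)+\eta_\ell^*$. Furthermore,

$$\operatorname{mo}(e;x,r)\lesssim\operatorname{mo}(y-y_\ell;x,r)+Q_\ell^*\lesssim\eta_\ell^*.$$

The same bounds hold for $p_\ell-I_\ell p$.

Now sum the squares of (4.3) over $T\subset B_\rho$. All patches involved lie in $D_{C\rho}$, and $C\rho\le r/\kappa$ if $\kappa'$ is large. Lemma 3.1 and (5.2) give the assertion. $\square$

**Theorem 5.2.** *Assume (F) and (M), and let $t_\ell:=\min_{j\le\ell}\eta_j^*$. Then $t_\ell\to0$, and there is a $C\ge1$, independent of $x$ and $\ell$, such that*

$$C^{-1}H(x,t_\ell)\le h_\ell(x)\le CH(x,t_\ell),\qquad x\in\overline\Omega,\ \ell\ge0.$$

*Proof.* In this proof, constants may also depend on $\mu$ and on the first $\ell_0$ levels. Lemma 4.2 gives $t_\ell\to0$.

*Upper bound.* By (4.9) and the positivity of $\eta_j^*$, we have $Q_j^*\lesssim\eta_j^*$ for all $j$. Then (2.1) yields $Q(x,ch_j(x))\lesssim\eta_j^*$, and (5.1) yields $h_j(x)\lesssim H(x,\eta_j^*)$. Choose $j\le\ell$ with $\eta_j^*=t_\ell$ and use that the meshes are nested.

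*Lower bound.* Let $x\in T\in\mathcal M_j$ with $\ell_0\le j<\ell$. Put $r:=\min(r_0,H(x,\eta_j^*))$ and $\rho:=2\operatorname{diam}T$. Either $\rho>r/\kappa'$, or Lemma 5.1 gives

$$\mu\eta_j^*\le\eta_T\lesssim(h_T/r)^\beta\eta_j^*.$$

In both cases $h_T\gtrsim r\gtrsim H(x,t_\ell)$.

Now let $x'\in T'\in\mathcal T_\ell$, where $T'$ was created in a step $j\ge\ell_0$. Choose $T\in\mathcal M_j$ by (2.5) and take $x\in T$. Then

$$H(x',t_\ell)\le H(x,t_\ell)+|x-x'|\lesssim h_{T'}.$$

The finitely many triangles created earlier only affect the constant. $\square$

**Corollary 5.3.** *Under (F) and (M), the following statements hold.*

1. *The limit mesh size satisfies $\inf_\ell h_\ell(x)\approx\operatorname{dist}(x,\Omega\setminus Z)$.*
2. *On each compact subset of $Z$, the triangulation changes only finitely often.*
3. *Condition (L) holds if and only if $Z=\emptyset$.*
4. *For almost every $x$, the lower and upper limits of the element density $N_\ell^{-1}h_\ell(x)^{-2}$ are both equivalent to $\Phi(x)+g(x)$.*

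*Proof.* As $t\to0$, $H(x,t)$ decreases to $\operatorname{dist}(x,\Omega\setminus Z)$. This gives the first two statements. Condition (L) is equivalent to $\mathcal T^+=\emptyset$, so the third follows from the second and Lemma 4.2.

We have $Q(x,H(x,t))=t$ unless $H(x,t)=\operatorname{diam}\Omega$. Lebesgue's differentiation theorem therefore gives

$$t\,H(x,t)^{-2}\to\pi^{5/6}\Phi(x)+\pi^{1/2}g(x)\quad\text{a.e. as }t\to0.$$

For $t\le1$, the left-hand side is at most $C+\sup_rr^{-2}Q(x,r)$. This function is integrable, by the weak type estimate for the maximal functions of $\Phi^{6/5}$ and $g^2$. Since $N_\ell=\int_\Omega h_\ell^{-2}$, dominated convergence yields $N_\ell t_\ell\approx1$. The fourth statement follows. $\square$

In particular, (L) can fail for very regular problems. Let $\psi=1$ and $y,p\in C_c^\infty(\Omega)$, where $p$ is radial and crosses the level $\alpha$ transversally on one circle. Define $u$, $f$ and $y^d$ by (1.2). Then (F) and strict complementarity hold, but $Z$ contains a strip along $\partial\Omega$.

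## 6. The bulk criterion

We show that (B) implies (M) for small $\Theta$, under the following shape condition.

**(V)** For each interior vertex $z$ of each conforming bisection refinement of $\mathcal T_0$, the nodal interpolant $q_z$ of $|x-z|^2$ satisfies $a(q_z,\varphi_z)<0$.

By the cotangent formula, this is true if no obtuse angles occur. It thus holds for right isosceles triangles whose refinement edges are the hypotenuses. Examples are the initial mesh of [9] and the usual meshes of the L-shaped domain.

We first prove a discrete counterpart of the Miranda–Talenti inequality. Its local ingredient is Minkowski's inequality for mixed areas, see [17], which we derive in the classical way from Wirtinger's inequality. Let $\partial_E^zv$ be the derivative along $E$ in the direction away from $z$, and put

$$A_z(v,w):=\sum_{E\ni z}J_E(v)\,\partial_E^zw,$$

where the sum extends over interior edges.

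**Lemma 6.1.** *Assume (V). For $v\in V_\ell$ and each interior vertex $z$,*

$$c\sum_{E\ni z}J_E(v)^2\le-A_z(v,v)+Ch_z^{-2}a(v,\varphi_z)^2. \tag{6.1}$$

*At boundary vertices with interior angle at most $\pi$, this holds without the last term.*

*Proof.* In polar coordinates $(s,\vartheta)$ at $z$, write $v=v(z)+s\,\phi(\vartheta)$. On each sector we have $\phi''+\phi=0$, and $\phi'$ jumps by $J_E(v)$ at $E$. Integration by parts shows that $A_z$ is symmetric and that

$$A_z(v,v)=\int(\phi^2-\phi'^2)\,d\vartheta.$$

At a boundary vertex of the stated kind, $\phi$ vanishes at both ends of an interval of length at most $\pi$. Wirtinger's inequality shows that $A_z(v,v)<0$ unless all jumps vanish.

At an interior vertex, consider $A_z$ modulo affine functions. By Wirtinger's inequality, it is negative definite on the hyperplane $\int\phi=0$. Since $\partial_E^zq_z=h_E$,

$$A_z(v,q_z)=\sum_{E\ni z}h_EJ_E(v)=-2a(v,\varphi_z).$$

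So (V) means that $A_z(q_z,q_z)>0$. The form is therefore nondegenerate with exactly one positive direction, and it is negative definite on the $A_z$-orthogonal complement of $q_z$. Decomposing $v$ accordingly proves (6.1).

The constants are uniform, because there are only finitely many shapes of stars. $\square$

**Lemma 6.2.** *Under (F) and (V), we have $\Pi_\ell+\eta_\ell^*\lesssim Q_\ell^*$.*

*Proof.* Define $w\in V_\ell$ by one of the two problems

$$a(w,v)=(F,\nabla v)_{0,T},\ \ \|F\|_{0,T}\le1,\qquad\text{or}\qquad a(w,v)=(\phi,v),\ \ \|\phi\|_0\le1.$$

We claim that

$$\sum_Eh_E|J_E(w)|+\|w\|_{L^\infty}+|w|_1\lesssim1. \tag{6.2}$$

In the first case take $x\in T$ and $r=2\operatorname{diam}T$. In the second take $x\in\Omega$ and $r=2\operatorname{diam}\Omega$. In both cases (3.5) applies, and

$$|a(w,v)|\lesssim r^{-1}\|v\|_{0,B_r}\quad(v\in V_\ell),\qquad \sum_{z\in\Omega}h_z^{-2}a(w,\varphi_z)^2\lesssim r^{-2}. \tag{6.3}$$

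Only vertices in $B_r$ contribute to the sum.

Let $\varrho:=r+|\cdot-x|$. For a reentrant corner $x_c$ and $R:=\varrho(x_c)$, we have

$$|w|_{1,B_\rho(x_c)}\lesssim(\rho/R)^\beta(r/R)^\beta,\qquad \rho\le cR. \tag{6.4}$$

To see this, apply Lemma 3.1 at $x_c$ with radius $\min(r_0,R/4)$. If $R\ge4r$, we can take $A=0$, and (3.5) bounds the oscillation. If $R<4r$, both $A$ and the oscillation are $\lesssim1$, by (6.3) and (3.5).

Let $d$ be the minimum of $\varrho$ and the distance to the reentrant corners. Define the weights

$$\omega:=\big(\varrho^2/(rd)\big)^{\beta/2},\qquad \chi:=d\,\omega.$$

Then $|\nabla\chi|\lesssim\omega$, $\chi\lesssim r$ on $B_r$, and $\chi$ extends by zero to the reentrant corners. Where $d=|\cdot-x_c|<\varrho/2$, we have $\varrho\approx\varrho(x_c)$. Summing over dyadic annuli around $x$ and around the corners, and using (3.5) and (6.4), we obtain

$$\int_\Omega\chi^{-2}\lesssim1,\qquad \int_\Omega\omega^2|\nabla w|^2\lesssim1. \tag{6.5}$$

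By (2.1), $\varrho$ varies by a bounded factor on each triangle $T'$. So does $d$, unless $T'$ touches a reentrant corner. In that case $d\lesssim h_{T'}$ on $T'$, and $d\approx h_{T'}$ at the vertices that are not such corners. For an edge $E=[z,z']$ of $T'$ with $\chi_E:=\chi(z)+\chi(z')>0$, it follows that

$$|\chi(z)-\chi(z')|\,|\partial_E^zw|\lesssim\|\omega\nabla w\|_{0,T'},\qquad h_E^2\chi_E^{-2}\lesssim\int_{T'}\chi^{-2}.$$

Multiply (6.1) by $\chi(z)^2$ and sum over all vertices. Since $\partial_E^{z'}w=-\partial_E^zw$, (6.3) gives

$$\sum_E\chi_E^2J_E(w)^2\lesssim1+\sum_E\chi_E|J_E(w)|\,|\chi(z)-\chi(z')|\,|\partial_E^zw|.$$

By Young's inequality and (6.5), the left-hand side is bounded. The Cauchy–Schwarz inequality and (6.5) then bound the sum in (6.2). The boundedly many edges with $\chi_E=0$ contribute $\lesssim|w|_1$.

Thus $\nabla w$ is bounded in $BV(\Omega)$, and by the trace theorem its zero extension is bounded in $BV(\mathbb R^2)$. Since $\|w\|_{L^\infty}\le|\partial_1\partial_2w|(\mathbb R^2)$, the claim (6.2) is proved.

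From (6.2), (3.1), (4.2) and $\lambda_\ell\lesssim b_\ell\le Q_\ell^*$ we get

$$|a(R_\ell y-I_\ell y,w)|=\Big|\sum_EJ_E(w)\int_E(y-I_\ell y)\Big|\lesssim Q_\ell^*,\qquad |(\tilde u_\ell-u,w)|\lesssim Q_\ell^*.$$

The first bound also holds for $p$. Hence each of the functions $y-R_\ell y$, $p-R_\ell p$ and $S_\ell(\tilde u_\ell-u)$ is $\lesssim Q_\ell^*$ in $\|\cdot\|_0$ and in every seminorm $|\cdot|_{1,T}$.

Now (4.6) gives $\Pi_\ell\lesssim Q_\ell^*$. The identities $y_\ell-R_\ell y=S_\ell(u_\ell-u)$ and $p_\ell-R_\ell p=S_\ell(y-y_\ell)$ then show that $|y-y_\ell|_{1,T}+|p-p_\ell|_{1,T}\lesssim Q_\ell^*$. The assertion follows from (4.3). $\square$

The next lemma is a reduction property for the largest local error.

**Lemma 6.3.** *Assume (F), (V) and (B). There are $k\in\mathbb N$ and $C>0$, independent of $\Theta$, such that for all sufficiently large $\ell$ and each set $J$ of $k$ integers in $[\ell,m)$,*

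$$Q_m^*\le\max\big(2^{-1/6}Q_\ell^*,\ C\max_{j\in J}\tau_j\big).$$

*Proof.* Write $Q:=Q_\ell^*$ and $\tau:=\max_{j\in J}\tau_j$. A bisection multiplies $Q_T$ by at most $2^{-1/6}$. The numbers $Q_j^*$ and $b_j$ do not increase with $j$, so Lemma 6.2 gives $\Pi_j+\eta_j^*\lesssim Q$ for $j\ge\ell$.

It suffices to consider $T_0\in\mathcal T_\ell\cap\mathcal T_m$ with $Q_{T_0}>0$. By Lemma 4.2, $h_{T_0}\le\varepsilon_\ell$. Fix $x\in T_0$. By (4.7),

$$Q_{T_0}\lesssim\|\bar\eta_j\|_{x,h_{T_0}}+b_j+\varepsilon_\ell^\beta Q,\qquad j\in J. \tag{6.6}$$

We shall average the sixth powers of this inequality over $J$.

Unmarked triangles have $\eta_T\le\tau_j$. For $j\in J$, (4.8) therefore gives $b_{j+1}\le\max(b_j/2,\,C(\tau+\varepsilon_\ell Q))$. Consequently,

$$\sum_{j\in J}b_j^6\lesssim Q^6+k(\tau+\varepsilon_\ell Q)^6.$$

Let $n$ be a large integer. Call $T\in\mathcal T_j$ *deep* if $h_T\le2^{-n}h_{T'}$, where $T'$ is its ancestor in $\mathcal T_\ell$. We split $\sum_{j\in J}\|\bar\eta_j\|_{x,h_{T_0}}^6$ into three parts.

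*Unmarked triangles.* These contribute $\lesssim k\tau^6$.

*Marked triangles that are not deep.* Almost every point lies in such a triangle on at most $n$ levels. The contribution is $\lesssim nQ^6$.

*Deep triangles.* Fix $T'\in\mathcal T_\ell$ and let $r=ch_{T'}\le r_0$. By (2.1), $Q(x',r)\lesssim Q$ for $x'\in T'$. For large $n$, each deep triangle in $T'$ lies in one of boundedly many discs $B_{r/\kappa'}(x')$. Lemma 5.1 on level $j$ shows that their squared indicators sum to $\lesssim Q^2$. So the integral of $\bar\eta_j^6$ over them is $\lesssim4^{-n}|T'|Q^6$. The weight in $\|\cdot\|_{x,h_{T_0}}$ varies by a bounded factor on $T'$, again by (2.1). The total contribution is $\lesssim k4^{-n}Q^6$.

Altogether, (6.6) yields

$$Q_{T_0}^6\lesssim\tau^6+\big(n/k+4^{-n}+\varepsilon_\ell^{6\beta}\big)Q^6.$$

Choosing $n$, then $k$, and then $\ell$ large gives $Q_{T_0}\le\max(Q/2,C\tau)$. $\square$

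It remains to compare this reduction with the decay of the thresholds. For that we adapt the standard optimality argument of [4, 19].

**Lemma 6.4.** *Assume (B) with sufficiently small $\Theta$. There is an $s>0$ such that*

$$\eta_\ell^2\approx n_\ell^{-1},\qquad n_m\gtrsim e^{s(m-\ell)}n_\ell\quad(m\ge\ell),$$

*with constants independent of $\ell$ and $m$.*

*Proof.* Put $D_\ell^2:=|y-R_\ell y|_1^2+|p-R_\ell p|_1^2+\|h_\ell g\|_0^2$. By (2.3) and the Cauchy–Schwarz inequality,

$$N_\ell^{-1/2}\|g\|_{L^1}\le D_\ell\lesssim\eta_\ell.$$

Let $P_\ell:=R_{\ell+1}-R_\ell$, and let $\Omega_\ell$ be the union of the triangles refined in step $\ell$. Test with the new hat functions at the edge midpoints of the marked triangles. Together with (2.3), this gives

$$\eta_\ell(\mathcal M_\ell)\lesssim|P_\ell\hat y_\ell|_1+|P_\ell\hat p_\ell|_1+\|h_\ell g\|_{0,\Omega_\ell}+\varepsilon_\ell\eta_\ell.$$

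By compactness, $P_\ell S\to0$ in the operator norm from $L^2$ to $H_0^1$. We may thus replace $\hat y_\ell,\hat p_\ell$ by $y,p$ at the cost of $o(1)\eta_\ell$. For large $\ell$, Pythagoras' theorem gives

$$\Theta\eta_\ell^2\lesssim D_\ell^2-D_{\ell+1}^2.$$

Hence $\eta_m^2\lesssim e^{-s(m-\ell)}\eta_\ell^2$ for some $s>0$.

The functions $\hat y_\ell$ and $\hat p_\ell$ are bounded in $W^{2,6/5}$. By [3], for $0<\delta\lesssim1$ there is a bisection mesh with $\lesssim\delta^{-2}$ triangles on which both have energy approximation error at most $\delta$. We may assume that its mesh size is also at most $\delta$.

Let $\mathcal R\subset\mathcal T_\ell$ consist of the triangles that are refined in the overlay of this mesh and $\mathcal T_\ell$. Then $\#\mathcal R\lesssim\delta^{-2}$. Discrete reliability [4, Lemma 3.6] bounds the difference of the Ritz projections on $\mathcal T_\ell$ and on the overlay by $C\eta_\ell(\mathcal R)$. Therefore

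$$|\hat y_\ell-y_\ell|_1+|\hat p_\ell-p_\ell|_1\lesssim\eta_\ell(\mathcal R)+\delta.$$

The element terms of $\eta_\ell$ obey the same bound, since $h_T\le\delta$ outside $\mathcal R$. By efficiency, so do the jumps. Thus $\eta_\ell\le C_1\eta_\ell(\mathcal R)+C_2\delta$, with $C_1$ and $C_2$ independent of $\Theta$.

Take $\delta=\eta_\ell/(2C_2)$ and $\Theta\le(2C_1)^{-2}$. Then $\mathcal R$ satisfies the bulk criterion. The greedy set has minimal cardinality, so $\#\mathcal M_\ell\le\#\mathcal R\lesssim\eta_\ell^{-2}$. Summing a geometric series gives $n_\ell\lesssim\eta_\ell^{-2}$, and both assertions follow. $\square$

**Theorem 6.5.** *Assume (F) and (V). There is a $\Theta_0>0$, depending on $\Omega$, $\mathcal T_0$, $\alpha$ and the data, such that (B) with $\Theta\le\Theta_0$ implies*

$$\tau_\ell\approx\eta_\ell^*\approx N_\ell^{-1},$$

*with constants independent of $\ell$. In particular, (M) holds, and so do the conclusions of Theorem 5.2 and Corollary 5.3.*

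*Proof.* The unmarked triangles, together with the last marked one, carry at least $(1-\Theta)\eta_\ell^2$. Hence $N_\ell\tau_\ell^2\ge(1-\Theta)\eta_\ell^2$, and Lemma 6.4 gives $\tau_\ell\gtrsim n_\ell^{-1}$.

Call step $j$ *large* if $\#\mathcal M_j\ge sn_j/2$. For such a step,

$$\tau_j^2\le\eta_j^2/\#\mathcal M_j\lesssim n_j^{-2}.$$

In every step we have $\#\mathcal M_j\le\Theta N_j+1$, which is at most $2C_R\Theta n_j$ once $j$ is large.

Let $\nu(\ell,m)$ be the number of large steps in $[\ell,m)$. For large $\ell$,

$$\log(n_m/n_\ell)\le2C_R\Theta\,\nu(\ell,m)+\tfrac s2(m-\ell).$$

Lemma 6.4 gives $s(m-\ell)\le\log(n_m/n_\ell)+C$. Consequently,

$$\log(n_m/n_\ell)\le4C_R\Theta\,\nu(\ell,m)+C. \tag{6.7}$$

In particular, there are infinitely many large steps.

Let $k$ be as in Lemma 6.3, and require in addition that $24C_R\Theta k\le\log2$. Choose large levels $m_0<m_1<\dots$ with exactly $k$ large steps in each interval $[m_i,m_{i+1})$. By Lemma 6.3 and (6.7),

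$$Q_{m_{i+1}}^*\le\max\big(2^{-1/6}Q_{m_i}^*,\ C/n_{m_i}\big),\qquad n_{m_{i'}}\lesssim2^{(i'-i)/6}n_{m_i}\quad(i'\ge i).$$

Iterating the first inequality and using the second gives $Q_{m_i}^*\lesssim1/n_{m_{i+1}}$. By monotonicity, $Q_\ell^*\lesssim1/n_\ell$ for all $\ell$. Lemma 6.2 now yields

$$\tau_\ell\le\eta_\ell^*\lesssim n_\ell^{-1}\lesssim\tau_\ell,$$

and (2.4) completes the proof. $\square$

We do not know whether Theorem 6.5 remains true without (V), or for all $\Theta<1$.

## 7. A free boundary of infinite length

Since the minimum is a concave function, the consistency error $\tilde u_\ell-M_\ell u$ of the elementwise constant control is nonnegative. Its contributions along the free boundary cannot cancel. We use this to force refinement far from the free boundary.

Let $B$ be an open disc with $\overline B\subset\Omega$, and let $r$ denote the distance from its centre. Choose a radial function $\psi\in C^1(\overline\Omega)$ that is not constant on any open subset of $B$ and satisfies

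$$\psi=r^5\sin(r^{-3})\ \text{ near the centre},\qquad \psi=-1\ \text{ outside }B.$$

Put $y^d:=0$ and $f:=-\min(\psi,0)$. Then $y=p=0$, $u=\min(\psi,0)$ and $Z=\Omega\setminus\overline B$.

**Theorem 7.1.** *Let $B$ be sufficiently small, depending on $\Omega$, $\mathcal T_0$ and $\alpha$. For these data, every marking that satisfies (M) produces meshes with $\|h_\ell\|_{L^\infty}\to0$.*

*Proof.* Suppose, on the contrary, that there is a $T_0\in\mathcal T^+$. By Lemma 4.2, its interior lies in $Z$, all triangles meeting $B$ have size at most $\varepsilon_\ell$, and $\Pi_\ell\to0$. Since $g=|\nabla\psi|$, we have $b_\ell\le\eta_\ell^*$. So (4.5) gives

$$\Pi_\ell\le C_0(\eta_\ell^*+\lambda_\ell),$$

with $C_0$ independent of the data. We assume $C_0|B|^{1/2}<1$. With $\gamma_\ell:=\tilde u_\ell-M_\ell u\ge0$,

$$-\Delta\hat y_\ell=u_\ell-u=\gamma_\ell+(M_\ell u-u)+(u_\ell-\tilde u_\ell). \tag{7.1}$$

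*Step 1: $\lambda_\ell\lesssim\eta_\ell^*$.* Otherwise $\eta_\ell^*/\lambda_\ell\to0$ along a subsequence. By (4.5), we may assume that $y_\ell/\lambda_\ell$ and $\hat y_\ell/\lambda_\ell$ have a common weak limit $Y$ in $L^2$. Divide (7.1) by $\lambda_\ell$ and pass to a further subsequence.

The first term on the right converges to a probability measure on $\overline B$. The second tends to zero as a distribution, by (4.2). For the third, note that on triangles not meeting $B$,

$$|u_\ell-\tilde u_\ell|\le(M_\ell p_\ell/\alpha)^2.$$

These triangles contribute $O(\Pi_\ell^2)=o(\lambda_\ell)$ in $L^1$. The others contribute at most $(|B|^{1/2}+o(1))\Pi_\ell$. Hence $-\Delta Y$ is a measure on $\overline B$ whose integral is at least $1-C_0|B|^{1/2}>0$.

On the other hand, $h_{T_0}\|y_\ell\|_{0,T_0}\le\eta_\ell^*$, so $Y=0$ on $T_0$. Since $Y$ is harmonic in the connected set $\Omega\setminus\overline B$, it vanishes there. Then $-\Delta Y$ has integral zero, a contradiction.

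*Step 2: $h_\ell\gtrsim t_\ell^{1/2}$.* By Step 1, $\Pi_\ell+\lambda_\ell\lesssim\eta_\ell^*$. Let $v\in V_\ell$ be supported in a disc of radius $\rho$. The functions $\gamma_\ell$ are uniformly bounded, so the inequalities of Hölder and Sobolev give

$$|(\gamma_\ell,v)|\lesssim\lambda_\ell^{1-\beta/2}\|v\|_{L^{2/\beta}}\lesssim(\eta_\ell^*)^{1-\beta/2}\rho^\beta|v|_1.$$

The other two terms in (7.1) contribute $\lesssim\rho\,\eta_\ell^*|v|_1$. So does the right-hand side $-y_\ell$ of the co-state equation. Lemma 3.1 with radius $r_0$ and (4.3) give, for all sufficiently small triangles,

$$\eta_T\lesssim h_T^2+h_T^\beta(\eta_\ell^*)^{1-\beta/2}.$$

By (M), every marked triangle therefore has $h_T\gtrsim(\eta_\ell^*)^{1/2}$. With (2.5) we conclude that $h_\ell\ge h:=c\,t_\ell^{1/2}$ throughout $\Omega$.

*Step 3: $\lambda_\ell\gtrsim t_\ell^{7/8}$ for large $\ell$.* Let $\psi^+$ and $\psi^-$ be the positive and negative parts of $\psi$. On each triangle,

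$$\int_T\gamma_\ell=\min\Big(\int_T\psi^+,\int_T\psi^-\Big).$$

The sum of these minima does not increase under subdivision. We may thus divide all triangles into similar ones with sizes in $[h,2h)$.

Put $R:=c_1h^{1/4}$. For small $h$, each new triangle $T$ meeting the annulus $R<r<2R$ lies in $R/2<r<3R$. There the wavelength of $\sin(r^{-3})$ is of order $R^4=c_1^4h$. For a small fixed $c_1$, the inscribed disc of $T$ spans many periods, and so $\int_T\psi^\pm\gtrsim R^5|T|$. Summing over these triangles gives

$$\lambda_\ell\gtrsim R^7\approx t_\ell^{7/8}.$$

Since $0<\eta_\ell^*\to0$, there are infinitely many levels with $\eta_\ell^*=t_\ell$. On these, Steps 1 and 3 give $t_\ell^{7/8}\lesssim t_\ell$, which is impossible. $\square$
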